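# The price of an unknown delay in closed-loop ISO learning

Claude

*Autonomous unpublished manuscript*

In isotropic sequence order (ISO) learning, an early cue comes to trigger an action which makes a later reflex unnecessary. The delay between cue and disturbance is unknown, so the cue is passed through a bank of filters. We ask how well the best possible bank can do. We consider a stable linear loop with a fixed, lagging reflex, weights updated trial by trial, and a cue which the agent cannot influence. For a long range of possible delays we determine the smallest achievable frequency-weighted energy of the residual disturbance. It is given by an explicit formula in the frequency response of the reflex. Averaged over the delay, no bank does better, whatever its size or learning rate and whether or not its weights converge. For a pulse or minimum-phase cue we construct convergent banks which approach the optimum. For the unity reflex loop, with energy weighted by frequency, the optimal residual is between 7/32 and 1/2 of the disturbance, and tends to 1/2 for a weak reflex. In this loop the unweighted energy can be made arbitrarily small, but only by turning the residual into a fast tremor, and we find the sharp constant of this trade-off.

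**Keywords: temporal sequence learning, differential Hebbian learning, filter bank, inverse controller, performance limit**

## 1. Introduction

A reflex answers a disturbance which has already arrived. Porr & Wörgötter (2003a) proposed that an agent can learn to act in time by correlating filtered versions of an earlier cue with the derivative of its own motor output. The ideal outcome is the inverse controller, a feed-forward action which cancels the disturbance exactly.

This action must be timed to the delay $T$ between cue and disturbance. One filter can be tuned to one delay. For an unknown delay, Porr & Wörgötter use a bank of filters, on the grounds that a large bank can represent the right action for every $T$. Representing an action does not imply that learning comes to rest there, because the cue pathways also change one another's weights.

We therefore ask: *if one bank has to serve a whole range of delays, how much of the disturbance can ISO learning remove, and which bank is best?*

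Two delays already show that there is an obstacle. Let $d_T$ be the disturbance delayed by $T$. A bank which cancels $d_{T_1}$ contains $d_{T_1}$ in its span. If learning also comes to rest with $d_{T_2}$ cancelled, the derivative $d_{T_2}'$ must be uncorrelated with the whole bank. Hence $\int d_{T_1}d_{T_2}'\,dt=0$. This fails whenever the autocorrelation of the disturbance has non-zero slope at $T_1-T_2$.

In this study we turn that observation into an exact performance limit for the linear model of §2, valid for long ranges of delays. We derive the limit in §3 and evaluate it in §4 for the unity reflex loop, the prototype used by Porr & Wörgötter.

## 2. The neural circuit

We write $\hat f(\omega)=\int f e^{-i\omega t}dt$ and $\langle f,h\rangle=\int\bar f h\,dt$. The $L^2$ norm is $\|f\|$, and $H^1$ is the space with norm $\|f\|_1^2=\|f\|^2+\|f'\|^2$. For a frequency response $W(\omega)$, the filtered signal is $Wf$. The letter $C$ denotes constants.

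The cue occurs at time zero. A *bank* is any finite, linearly independent family of real filter responses $u_1,\dots,u_N\in H^1$ to this cue, vanishing for $t<0$. The resonator banks of ISO learning are a special case. The motor output is

$$v=\rho_0u_0+w,\qquad w=\sum_{k=1}^N\rho_ku_k. \tag{2.1}$$

The disturbance is $d_T(t)=d(t-T)$, where $d\in H^1$ is real, non-zero and supported in a bounded part of $[0,\infty)$. The *residual* $e=v+d_T$ drives the reflex through the environment $P_0$ and the reflex filter $H_0$, so that $u_0=H_0P_0e$.

As in the stability analysis of Porr & Wörgötter (2003a), the action does not affect the cue and $\rho_0$ is fixed. We relax the second condition in §4c. With $L=-\rho_0H_0P_0$, $G=1+L$ and $S=1/G$, the loop equations read

$$w=G\,e-d_T,\qquad v=e-d_T. \tag{2.2}$$

We assume that the reflex is *stable*: $L$ and $S$ are transfer functions of real systems, bounded and analytic in the right half-plane and continuous up to the frequency axis. We also assume that it *lags* somewhere: $\operatorname{Im}L(\omega_*)<0$ for some $\omega_*>0$. In particular, $L(\omega)\ne0$ almost everywhere.

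The weights are held constant during a trial and then change by

$$\Delta\rho_j=\mu\langle u_j,v'\rangle,\qquad \mu>0, \tag{2.3}$$

which is Eq. 3.10 of Porr & Wörgötter (2003a). Equivalently, $\Delta\rho=\mu(M\rho+b)$ with

$$M_{jk}=\langle u_j,(Su_k)'\rangle,\qquad b_j=\langle u_j,((S-1)d_T)'\rangle. \tag{2.4}$$

The delay is the same in all trials, but the bank is chosen without knowing it.

We measure the residual by

$$\|e\|_c^2=\frac1{2\pi}\int c(\omega)|\hat e(\omega)|^2d\omega .$$

The weighting $c$ is even and continuous, with $C^{-1}\min(|\omega|,1)\le c(\omega)\le C(1+\omega^2)$. Examples are $1$, $|\omega|$ and $1+\omega^2/B^2$. If $e^{(l)}$ is the residual in trial $l$, the long-run error is

$$E(T)=\liminf_{n\to\infty}\frac1n\sum_{l<n}\|e^{(l)}\|_c^2. \tag{2.5}$$

For the construction of good banks we need a *rich* cue: its responses under causal filters must approximate, in $H^1$, every smooth signal of compact support in $t>0$. A δ-pulse is rich. So is a minimum-phase (outer) cue, whose delayed copies span a dense subspace of $L^2(0,\infty)$ (Lax 1959). To obtain $u$ from such a cue, approximate $u+u'$ by delayed copies and apply the filter $1/(1+i\omega)$.

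## 3. Behavioural feedback with an unknown delay

### (a) The error floor

The reflex determines a convex set of complex numbers,

$$\Lambda=\{\lambda:\ c(\omega)+\omega\operatorname{Re}(\lambda G(\omega))\ge0\ \text{ for all real }\omega\}. \tag{3.1}$$

Put $q_\omega(z)=\omega(G(\omega)z-1)(\bar z-1)$ and

$$\varphi_\lambda(\omega)=\inf_{z\in\mathbb C}\big[c(\omega)|z|^2+\operatorname{Re}(\lambda q_\omega(z))\big]. \tag{3.2}$$

Completing the square gives, wherever the denominator is positive,

$$\varphi_\lambda(\omega)=\omega\operatorname{Re}\lambda-\frac{\omega^2|\lambda G(\omega)+\bar\lambda|^2}{4\,[c(\omega)+\omega\operatorname{Re}(\lambda G(\omega))]}. \tag{3.3}$$

We define the *error floor* $\Phi$ by

$$\varphi(\omega)=\sup_{\lambda\in\Lambda}\varphi_\lambda(\omega),\qquad \Phi=\frac1{2\pi}\int\varphi(\omega)|\hat d(\omega)|^2d\omega. \tag{3.4}$$

The rest of this section proves the following.

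**Theorem.** *Consider the circuit of §2 and let $\varepsilon>0$. For all sufficiently large $\Theta$, with a threshold depending only on $\varepsilon$, $L$, $c$ and $d$:*

*(i) For every bank, learning rate and initial weight vector, and every interval $I$ of delays of length $\Theta$,*

$$\frac1\Theta\int_IE(T)\,dT\ge\Phi-\varepsilon .$$

*(ii) If the cue is rich, there is one bank such that, for all sufficiently small $\mu$, all initial weights and every $T\in[\Theta,2\Theta]$, the weights converge and $E(T)\le\Phi+\varepsilon$.*

We first record some properties of $\varphi$. Taking $\lambda=0$ and $z=1$, respectively, shows that $0\le\varphi\le c$. The substitution $(\omega,\lambda,z)\to(-\omega,-\bar\lambda,\bar z)$ shows that $\varphi$ is even.

Let $\Lambda^\circ=\{s\lambda:0\le s<1,\ \lambda\in\Lambda\}$. At such a point $s\lambda$ the bracket in Eq. 3.3 is at least $(1-s)c$. For $\lambda\in\Lambda^\circ$ the function $\varphi_\lambda$ is therefore continuous, and

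$$|\varphi_\lambda(\omega)|\le C_\lambda(|\omega|+\omega^2). \tag{3.5}$$

Eq. 3.2 gives $\varphi_{s\lambda}\ge s\varphi_\lambda$. The supremum in Eq. 3.4 may thus be taken over $\Lambda^\circ$, and by Eq. 3.3 over a countable dense subset of it. In particular, $\varphi$ is lower semicontinuous.

### (b) No bank passes the floor

We begin by showing that failure to converge brings no advantage. Suppose that $E(T)<\infty$. Since $e=S(w+d_T)$ and the $u_k$ are independent, $\|e\|_c^2\ge C^{-1}|\rho|^2-C$. Along a subsequence realising Eq. 2.5 we therefore have $\sum_{l<n}|\rho^{(l)}|^2=O(n)$. One more update gives $\rho^{(n)}=O(\sqrt n)$. The mean weights $\rho_n^{\rm av}=n^{-1}\sum_{l<n}\rho^{(l)}$ are bounded and satisfy

$$M\rho_n^{\rm av}+b=\frac{\rho^{(n)}-\rho^{(0)}}{\mu n}\to0 .$$

Any limit point is an equilibrium, and by convexity its error is at most $E(T)$.

Now replace $d_T$ by an arbitrary disturbance $f\in H^1$. An equilibrium exists when $b$ lies in the range of $M$, which defines a closed subspace of disturbances. On this subspace the equilibrium of least error solves a strictly convex, finite-dimensional least-squares problem. Its residual is therefore a bounded linear function $e=\mathcal Ef$. We extend $\mathcal E$ to complex signals.

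At equilibrium $v'$ is orthogonal to every $u_j$, and hence to $w$. By Eq. 2.2 this means

$$\int\omega\,(G\hat e-\hat f)\,\overline{(\hat e-\hat f)}\,d\omega=0. \tag{3.6}$$

Multiply Eq. 3.6 by $\lambda/2\pi$, with $\lambda\in\Lambda^\circ$, and add the real part to $\|e\|_c^2$. Where $\hat f\neq0$, apply Eq. 3.2 with $z=\hat e/\hat f$. Elsewhere apply Eq. 3.1. We obtain

$$\|\mathcal Ef\|_c^2\ge\frac1{2\pi}\int\varphi_\lambda|\hat f|^2d\omega. \tag{3.7}$$

The range of delays allows us to choose a different $\lambda$ at each frequency. We may assume that $\int_IE\,dT<\infty$. Then $d_T$ lies in the domain of $\mathcal E$ for almost all $T\in I$, and so do the Fourier coefficients

$$f_n=\frac1\Theta\int_Ie^{i\Omega_nT}d_T\,dT,\qquad\Omega_n=\frac{2\pi n}\Theta,\quad n\in\mathbb Z .$$

Their spectra are $|\hat f_n|^2=K_n|\hat d|^2$, where

$$K_n(\omega)=\frac{\sin^2(\omega\Theta/2-\pi n)}{(\omega\Theta/2-\pi n)^2},\qquad\sum_nK_n(\omega)=1 .$$

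Parseval's identity in the variable $T$ and Eq. 3.7 give, for any $\lambda_n$ taken from a finite set $\Lambda_0\subset\Lambda^\circ$,

$$\frac1\Theta\int_IE\,dT\ \ge\ \sum_n\|\mathcal Ef_n\|_c^2\ \ge\ \frac1{2\pi}\int\sum_nK_n\varphi_{\lambda_n}\,|\hat d|^2d\omega. \tag{3.8}$$

The right-hand side no longer depends on the bank.

Choose $\lambda_n$ to maximise $\varphi_\lambda(\Omega_n)$ over $\Lambda_0$. As $\Theta\to\infty$, the weights $K_n(\omega)$ concentrate on those $n$ for which $\Omega_n$ is close to $\omega$. The inner sum therefore tends to $\max_{\Lambda_0}\varphi_\lambda(\omega)$, and Eq. 3.5 permits dominated convergence. Finally, let $\Lambda_0$ increase from $\{0\}$ to a countable dense subset of $\Lambda^\circ$. By monotone convergence the bound increases to $\Phi$. This proves (i).

### (c) Balancing a single frequency

Eq. 3.6 is a balance over all frequencies, so an imbalance at one frequency can be offset by motor activity at others. We call these additional oscillations *idlers*.

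Fix $\Omega>0$ with $L(\Omega)\ne0$. Consider all pairs $(x,y)\in\mathbb C\times\mathbb R$ such that

$$x=q_\Omega(z)+\sum_jm_j\omega_jG(\omega_j),\qquad y\ge c(\Omega)|z|^2+\sum_jm_jc(\omega_j) \tag{3.9}$$

for some $z\in\mathbb C$ and finitely many real $\omega_j\ne0$ and $m_j\ge0$. This set is convex. In a convex combination the mean of $|z|^2$ exceeds the squared modulus of the mean of $z$, and the excess can be entered as one more $m_j$ with $\omega_j=\Omega$.

Let $Y(x)\ge0$ be the infimum of the admissible $y$. It is a convex function. We have $q_\Omega(1)=0$, and the differential $\zeta\mapsto\Omega L(\Omega)\bar\zeta$ of $q_\Omega$ at $1$ is invertible. Hence $Y$ is finite near $0$ and has a subgradient there. That is, for some $\lambda\in\mathbb C$,

$$y+\operatorname{Re}(\lambda x)\ge Y(0)\quad\text{for all pairs in Eq. 3.9.}$$

Letting a single $m_j\to\infty$ shows that $\lambda\in\Lambda$. Setting all $m_j=0$ shows that $\varphi_\lambda(\Omega)\ge Y(0)$. Thus, for any $\delta>0$, Eq. 3.9 has a solution with $x=0$ and $y<\varphi(\Omega)+\delta$.

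We translate this solution into a *design*, by which we mean a finite list of idler frequencies $\omega_j\ne0$ and powers $p_j\ge0$. For a design put

$$\sigma=\Omega S(\Omega)+\sum_jp_j\omega_jS(\omega_j),\qquad\kappa=\frac{\Omega(1-S(\Omega))}{\sigma}, \tag{3.10}$$

$$J(\Omega)=c(\Omega)|S(\Omega)|^2|1+\kappa|^2+|\kappa|^2\sum_jp_jc(\omega_j)|S(\omega_j)|^2. \tag{3.11}$$

We claim that some design satisfies

$$J(\Omega)<\varphi(\Omega)+\delta,\qquad\operatorname{Re}\sigma\ne0. \tag{3.12}$$

Let $\kappa_0=G(\Omega)z-1$. If $\kappa_0\ne0$, take $p_j=m_j|G(\omega_j)|^2/|\kappa_0|^2$. The complex conjugate of the equation $x=0$ then becomes $\kappa_0\sigma=\Omega(1-S(\Omega))\neq0$. Hence $\kappa=\kappa_0$ and $J\le y$.

If $\kappa_0=0$, then $y\ge c(\Omega)|S(\Omega)|^2$. A single idler of power $p\to\infty$ gives $\kappa=O(1/p)$ and $J\to c(\Omega)|S(\Omega)|^2$. In both cases the first part of Eq. 3.12 can be met with $\sigma\ne0$.

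If $\operatorname{Re}\sigma=0$, add a sufficiently weak idler at a frequency where $\omega\operatorname{Re}S(\omega)\ne0$. Such a frequency exists because $S(0)$ is real and non-zero. This proves the claim.

### (d) A bank which reaches the floor

Choose a finite union $\mathcal K$ of compact intervals in $\{\Omega>0:L(\Omega)\ne0\}$ such that

$$\frac1{2\pi}\int_{|\omega|\notin\mathcal K}(1+\omega^2)|\hat d|^2d\omega<\delta^2. \tag{3.13}$$

For a fixed design, Eq. 3.12 persists in a neighbourhood of $\Omega$, because $\varphi$ is lower semicontinuous. We can therefore divide $\mathcal K$ into finitely many closed intervals, on each of which one design satisfies Eq. 3.12. These designs are now fixed. Below, $o(1)$ refers to $\Theta\to\infty$ and is uniform in $T\in[\Theta,2\Theta]$.

*Carriers.* Take a smooth real window $\chi$ supported in $(0,4)$, with $\chi=1$ on $[1,3]$ and $\chi(x)^2+\chi(x+3)^2=1$ on $[0,1]$. The signals

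$$\psi_n(t)=(3\Theta)^{-1/2}\chi(t/\Theta)e^{i\nu_nt},\qquad\nu_n=\frac{2\pi n}{3\Theta},$$

are orthonormal. For large $\Theta$ the disturbance is supported in $[\Theta,3\Theta]$. Multiplying its Fourier series of period $3\Theta$ by the window gives

$$d_T=\sum_{n\in\mathbb Z}a_n\psi_n,\qquad|a_n|^2=\frac{|\hat d(\nu_n)|^2}{3\Theta},\qquad\sum_n(1+\nu_n^2)|a_n|^2=\|d\|_1^2. \tag{3.14}$$

Filters act almost diagonally on the carriers. Let $W$ be continuous with $|W(\omega)|\le C(1+|\omega|)$. Then, uniformly over coefficient vectors $\xi$ supported on $|\nu_n|\in\mathcal K$,

$$\Big\|W\sum\xi_n\psi_n-\sum W(\nu_n)\xi_n\psi_n\Big\|=o(1)\,|\xi|. \tag{3.15}$$

To see this, note that $\sum_n|\hat\chi(x-2\pi n/3)|$ is bounded. The Cauchy–Schwarz inequality then bounds the square of the left-hand side by

$$C\sum_n|\xi_n|^2\int|W(\nu_n+x/\Theta)-W(\nu_n)|^2\,|\hat\chi(x)|\,dx,$$

and these integrals tend to zero uniformly. We need only three choices of $W$: $i\omega S$, the conjugate of $i\omega(S-1)$, and $\sqrt c\,S$.

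*Idlers.* For each $\nu_n\in\mathcal K$ we introduce one wave packet $y_{n,j}$ for every frequency $\omega_j$ of its design, and one packet $y_{n,*}$ of frequency $\omega_*$. Number all packets $l=1,2,\dots$. If packet $l$ has frequency $\omega$, it is defined as

$$(3\Theta')^{-1/2}\chi(t/\Theta'-4l)\,e^{i\omega t},\qquad\Theta'\ge\Theta .$$

The packets have unit norm, and they overlap neither one another nor the carriers. As $\Theta'\to\infty$, each satisfies $\|Wy-W(\omega)y\|\to0$ and $\langle\bar y,y\rangle\to0$.

For fixed $\Theta$ there are finitely many packets. We choose $\Theta'$ so large that Eq. 3.15 extends to the system of carriers, packets and conjugate packets, and that the Gram matrix of this system is the identity up to $o(1)$ in operator norm.

*Filters.* Let $\sigma_n$ and $\kappa_n$ be given by Eq. 3.10 at $\Omega=\nu_n$, and put

$$F_n=\psi_n+\sum_j\sqrt{p_j}\,y_{n,j},\qquad\gamma_n^2=\frac{|\sigma_n|}{\omega_*\operatorname{Im}S(\omega_*)} .$$

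The denominator is positive because the reflex lags at $\omega_*$. For $\xi\in\mathbb C$ and $\eta\in\mathbb R$ define the real signal

$$[\xi,\eta]_n=\sqrt2\operatorname{Re}(\xi F_n+\eta\gamma_ny_{n,*}).$$

Write $i\sigma_n=|\sigma_n|e^{i\theta_n}$ with $0<\theta_n<2\pi$, which is possible by Eq. 3.12. By Eq. 3.15, the bilinear form $\langle f,(Sh)'\rangle$ is, up to $o(1)$ in operator norm, a direct sum over $n$. For $f=[\xi,\eta]_n$ and $h=[\tilde\xi,\tilde\eta]_n$ its leading term is

$$|\sigma_n|\big(\operatorname{Re}(e^{i\theta_n}\bar\xi\tilde\xi)-\eta\tilde\eta\big). \tag{3.16}$$

Our bank consists of three filters for each $\nu_n\in\mathcal K$:

$$[1,1]_n,\qquad[e^{-i\theta_n},1]_n,\qquad[e^{-3i\theta_n/2},\cos(\theta_n/2)]_n. \tag{3.17}$$

*Stability.* Inserting Eq. 3.17 into Eq. 3.16 gives a lower triangular $3\times3$ matrix $M_n$ with diagonal

$$-|\sigma_n|\sin^2(\theta_n/2)\,(2,\,2,\,1).$$

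In particular, the three pairs in Eq. 3.17 form a basis of $\mathbb C\times\mathbb R$.

The $M_n$ lie in a fixed compact set of matrices with negative eigenvalues. Their inverses are therefore uniformly bounded, and so are the positive definite solutions of $\Pi_nM_n+M_n^{\mathsf T}\Pi_n=-\mathrm{Id}$. With $\Pi=\bigoplus\Pi_n$, the matrix of Eq. 2.4 satisfies

$$M=\bigoplus M_n+o(1),\qquad\Pi M+M^{\mathsf T}\Pi=-\mathrm{Id}+o(1).$$

For large $\Theta$, then, $M^{-1}$ is uniformly bounded and all eigenvalues of $M$ have negative real part. Since $M$ does not depend on $T$, the weights converge for all delays and all initial values once $\mu$ is small.

*Residual.* By Eqs. 3.14 and 3.15, the entry of $b$ belonging to a filter $[\xi,\eta]_n$ is

$$\sqrt2\operatorname{Re}\big(\bar\xi\,i\nu_n(S(\nu_n)-1)a_n\big),$$

with an error $o(1)$ in the Euclidean norm of the whole vector. We compare this with Eq. 3.16 and use the bound on $M^{-1}$. The equilibrium has $\tilde\xi_n=\sqrt2\kappa_na_n$ and $\tilde\eta_n=0$, again up to $o(1)$ in Euclidean norm. Consequently,

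$$e=S\sum_{\nu_n\in\mathcal K}2\operatorname{Re}\Big[a_n\Big((1+\kappa_n)\psi_n+\kappa_n\sum_j\sqrt{p_j}\,y_{n,j}\Big)\Big]+Sr_T+o(1)$$

in the norm $\|\cdot\|_c$, where $r_T=\sum_{|\nu_n|\notin\mathcal K}a_n\psi_n$.

By Eq. 3.15, the first term has squared norm $2\sum J(\nu_n)|a_n|^2+o(1)$. This Riemann sum tends to

$$\frac1\pi\int_{\mathcal K}J|\hat d|^2d\omega\le\Phi+\delta\|d\|^2 .$$

The remainder $r_T$ is a windowed periodic function, so

$$\|r_T\|_1^2\le C\sum_{|\nu_n|\notin\mathcal K}(1+\nu_n^2)|a_n|^2 .$$

Subtract the Riemann sum over $\pm\mathcal K$ from the last identity in Eq. 3.14 and use Eq. 3.13. This gives $\|Sr_T\|_c\le C\delta+o(1)$, with $C$ independent of $\delta$. Thus

$$\sqrt{E(T)}\le\sqrt{\Phi+\delta\|d\|^2}+C\delta+o(1),$$

which is below $\sqrt{\Phi+\varepsilon/2}$ for small $\delta$ and large $\Theta$.

The signals in Eq. 3.17 are smooth and have compact support in $t>0$. A rich cue reproduces them to any accuracy in $H^1$. Small perturbations in $H^1$ preserve stability and change the equilibrium error by little, uniformly in $T$. This proves (ii).

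## 4. The unity reflex loop

The unity loop consists of a gain and a delay:

$$L(\omega)=ge^{-i\omega\tau},\qquad g=-\rho_0\in(0,1),\quad\tau>0 .$$

It satisfies the assumptions of §2. Its reflex input is a delayed copy of $e$, so our error measures precisely the signal that learning is meant to silence. We put

$$A=\frac1{2\pi}\int|\omega||\hat d|^2d\omega .$$

### (a) A limit on attenuation

Take $c=|\omega|$, so that an agent which does nothing has error $A$. Eq. 3.1 becomes

$$\Lambda=\{\lambda:\ |\operatorname{Re}\lambda|+g|\lambda|\le1\}.$$

Since $q_\omega(1/2)=\omega(1-L)/4$, the choice $z=1/2$ in Eq. 3.2 shows that $\varphi\le|\omega|/2$. For real $\lambda$ and $\omega>0$, Eq. 3.3 reduces to

$$\varphi_\lambda(\omega)=\omega\,\frac{\lambda(1-\lambda g^2/4)}{1+\lambda(1+g\cos\omega\tau)}. \tag{4.1}$$

At $\lambda=1/(1+g)$ the denominator is at most 2. We conclude that

$$\frac7{32}<\frac{4+4g-g^2}{8(1+g)^2}\le\frac\Phi A\le\frac12. \tag{4.2}$$

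In this measure the best attenuation over a long range of delays lies between about 3 dB and 6.6 dB, for every disturbance shape and every loop delay. As $g\to0$, the optimal residual tends to one half of the disturbance.

The range need not be very long for a floor to appear. In Eq. 3.8 choose $\lambda_n=\frac14\operatorname{sgn}n$, and let $\omega>0$. Eq. 4.1 gives $\varphi_{\lambda_n}\ge5\omega/32$ for $n>0$ and $\varphi_{\lambda_n}\ge-17\omega/32$ otherwise. With $x=\omega\Theta/2$,

$$\sum_{n\le0}K_n(\omega)\le\frac{\sin^2x}{x^2}+\frac1{\pi x}\le\frac{1+1/\pi}{x}.$$

Negative frequencies behave symmetrically. Hence, for every bank and every $\Theta>0$,

$$\frac1\Theta\int_IE\,dT\ge\frac5{32}A-\frac{2\|d\|^2}\Theta. \tag{4.3}$$

This is positive once $\Theta$ exceeds about two periods of the mean angular frequency $A/\|d\|^2$ of the disturbance.

### (b) Accuracy at the cost of tremor

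We next separate the size of the residual from its roughness. Take a sequence $\Theta\to\infty$ and, for each $\Theta$, a bank whose weights converge for all $T\in[\Theta,2\Theta]$. Suppose that the root-mean-square values over $T$ of the final $\|e\|$ and $\|e'\|$ tend to finite limits $\alpha$ and $\beta$. We then call $(\alpha,\beta)$ *attainable*.

Use the weighting $c=1+\omega^2/B^2$. The numbers $\lambda=\pm2/((1+g)B)$ belong to $\Lambda$. When $\lambda$ has the sign of $\omega$, the bracket in Eq. 3.3 is at least 1, and so

$$\varphi(\omega)\ge\frac{2|\omega|}{(1+g)B}-\frac{4\omega^2}{B^2}.$$

Part (i) of the theorem now gives

$$\alpha^2+\frac{\beta^2+4\|d'\|^2}{B^2}\ge\frac{2A}{(1+g)B}\qquad\text{for all }B>0 .$$

Optimising over $B$, we find that every attainable pair satisfies

$$\alpha^2\big(\beta^2+4\|d'\|^2\big)\ge\Big(\frac A{1+g}\Big)^2. \tag{4.4}$$

For the converse, let $B\tau$ be a multiple of $2\pi$. Eq. 3.1 at $\omega=\pm B$ forces $|\operatorname{Re}\lambda|\le2/((1+g)B)$. The choice $z=0$ in Eq. 3.2 then gives $\Phi\le2A/((1+g)B)$. For a rich cue, part (ii) and passage to a subsequence provide an attainable pair with

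$$\alpha^2+\frac{\beta^2}{B^2}\le\frac{2A}{(1+g)B}.$$

This pair has $\alpha\beta\le A/(1+g)$, and $\alpha\to0$ as $B\to\infty$. Together with Eq. 4.4 we obtain, over the attainable pairs,

$$\liminf_{\alpha\to0}\ \alpha\beta=\frac A{1+g}. \tag{4.5}$$

The plain energy $\alpha^2$ can therefore be made as small as desired. The root-mean-square frequency $\beta/\alpha$ of what remains must then grow at least like $A/((1+g)\alpha^2)$, and this constant cannot be improved.

### (c) A plastic reflex

In the fully isotropic rule $\rho_0$ also learns. This does not remove the floor. Take $c=|\omega|$. Suppose that for each $T\in I$ the weights settle at an equilibrium which depends measurably on $T$ and has a stable reflex, $|\rho_0(T)|<1$. The feed-forward mismatch $\tilde e=w+d_T$ then satisfies $\|\tilde e\|_c\le2\|e\|_c$.

We may assume that the mean of $\|e\|_c^2$ over $I$ is finite. Let $e_n$ and $\tilde e_n$ be the Fourier coefficients in $T$, taken in the Hilbert space with norm $\|\cdot\|_c$. Membership of the span of the bank and the conditions $\langle u_j,v'\rangle=0$ are closed linear conditions in this space. They pass to the coefficients, so

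$$\int\omega\,(\hat{\tilde e}_n-\hat f_n)\,\overline{(\hat e_n-\hat f_n)}\,d\omega=0 .$$

For real $s$ with $|s|<2$ we have

$$|z|^2+|\tilde z|^2+s\operatorname{Re}\big[(\tilde z-1)(\bar z-1)\big]\ge\frac{2s}{2+s},$$

since the left-hand side is strictly convex with minimum at $z=\tilde z=s/(2+s)$.

Fix $0<\lambda<2$ and use this inequality, with $s=\lambda\operatorname{sgn}(n\omega)$, in place of Eq. 3.2 in the derivation of Eq. 3.8. The mean of $\|e\|_c^2+\|\tilde e\|_c^2$ is then at least $2\lambda A/(2+\lambda)-o(1)$ as $\Theta\to\infty$. Letting $\lambda\to2$ gives, uniformly over banks,

$$\frac1\Theta\int_I\|e\|_c^2\,dT\ge\frac A5-o(1). \tag{4.6}$$

We do not claim that the constant 1/5 is sharp.

## 5. Discussion

For a delay known only to within a factor of two, and long compared with the disturbance, Eq. 3.4 gives the optimal error over all filter banks driven by a rich cue. The value is the same for the average and for the worst delay. If $T$ is known, the single filter $u_1=d_T$ has an equilibrium with zero residual. The floor arises because one bank must serve many delays.

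The closest earlier analyses are those of Porr & Wörgötter (2003a) and Porr et al. (2003). They approximate the inverse controller by resonators and examine perturbations around it, treating the approximation as an equilibrium. The theorem shows that, whenever $\Phi>0$, a single bank cannot have such accurate equilibria throughout a long range of delays. Enlarging the bank can even do harm. At equilibrium $\langle u_j',e\rangle=\langle u_j',d_T\rangle$, so the component of the disturbance in the span of the $u_j'$ is left entirely uncancelled.

It has long been known that the correlation of the cue pathways with their own contribution to the output can destabilise learning. Porr & Wörgötter (2006) removed this term by correlating inputs only, and Porr & Wörgötter (2007) controlled it with a third factor. Kolodziejski et al. (2008) compare the convergence of these rules. Kulvicius et al. (2010) solve simple closed-loop cases and compare agents by energy and entropy measures. To our knowledge, none of these studies optimises over filter banks or bounds the error of all of them. The limit found here persists when learning is perfectly stable. It also supplies a further argument for input correlation learning, in which $e=0$ always stops the weights and Eq. 3.6 is not imposed.

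Several of our tools come from elsewhere.

- Eq. 3.6 resembles the frequency balance of parametric amplifiers (Manley & Rowe 1956), from whose theory the word "idler" is taken. The trade-off in §4b recalls the sensitivity integral of Bode (1945), although here the constraint comes from the learning rule.
- The multiplier argument is a form of the S-procedure. Separating signals in time to make their quadratic contributions add is the device of Megretski & Treil (1993).
- Meeting a differential constraint by small, fast oscillations goes back to Nash (1954).
- Triangularising a form by congruence, as in Eq. 3.17, is related to Ballantine (1968). Windows such as $\chi$ are standard in time-frequency analysis (Daubechies 1992).

The lower bound covers resonator banks, but the banks which reach it are of a different kind. They are large, have long impulse responses and use knowledge of the reflex. We have not determined the optimum among resonator banks alone. Our results also do not conflict with the success of ISO learning in robots. There the reflex sensor has a threshold, the action changes the cue and learning is observed for a finite time. Each of these features lies outside our model, and it remains open which of them can remove the floor.

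## References

Ballantine, C. S. 1968 Products of positive definite matrices. III. *J. Algebra* **10**, 174–182.

Bode, H. W. 1945 *Network analysis and feedback amplifier design.* New York: Van Nostrand.

Daubechies, I. 1992 *Ten lectures on wavelets.* Philadelphia: SIAM.

Kolodziejski, C., Porr, B. & Wörgötter, F. 2008 Mathematical properties of neuronal TD-rules and differential Hebbian learning: a comparison. *Biol. Cybern.* **98**, 259–272.

Kulvicius, T., Kolodziejski, C., Tamosiunaite, M., Porr, B. & Wörgötter, F. 2010 Behavioral analysis of differential Hebbian learning in closed-loop systems. *Biol. Cybern.* **103**, 255–271.

Lax, P. D. 1959 Translation invariant spaces. *Acta Math.* **101**, 163–178.

Manley, J. M. & Rowe, H. E. 1956 Some general properties of nonlinear elements. Part I. General energy relations. *Proc. IRE* **44**, 904–913.

Megretski, A. & Treil, S. 1993 Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Syst. Estim. Control* **3**, 301–319.

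Nash, J. 1954 $C^1$ isometric imbeddings. *Ann. Math.* **60**, 383–396.

Porr, B. & Wörgötter, F. 2003a Isotropic-sequence-order learning in a closed-loop behavioural system. *Phil. Trans. R. Soc. Lond.* A **361**, 2225–2244.

Porr, B. & Wörgötter, F. 2006 Strongly improved stability and faster convergence of temporal sequence learning by using input correlations only. *Neural Comput.* **18**, 1380–1412.

Porr, B. & Wörgötter, F. 2007 Learning with "relevance": using a third factor to stabilize Hebbian learning. *Neural Comput.* **19**, 2694–2719.

Porr, B., von Ferber, C. & Wörgötter, F. 2003 ISO learning approximates a solution to the inverse-controller problem in an unsupervised behavioral paradigm. *Neural Comput.* **15**, 865–884.
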